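\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Worst-Case Rate of the Cauchy Algorithm under the Restricted Secant Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Cauchy algorithm on possibly nonconvex functions that have an $L$-Lipschitz gradient and a convex minimizer set, and that satisfy the inequality defining restricted strong convexity with constant $\nu$. For large $L/\nu$ and high accuracy, the worst-case number of iterations per digit has order $L/\nu$ in the plane and order $(L/\nu)^2$ in every dimension $n\geq3$. The fixed step-length $1/L$ needs only $O(L/\nu)$. For $n\geq52$, the quadratic lower bound holds even for quasiconvex functions with a unique minimizer.
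\end{abstract}

\section{Introduction}
The Cauchy algorithm moves along the negative gradient to a lowest point of the search line, so in a single iteration no step-length does better. On $\mu$-strongly convex functions with $L$-Lipschitz gradient, this greedy choice costs nothing in the worst case. De Klerk, Glineur and Taylor \cite{KGT} proved that its exact rate is $(\frac{L-\mu}{L+\mu})^2$, the same as for the best fixed step-length.

\begin{algorithm}[htb]
\caption{The Cauchy algorithm}
\begin{tabbing}
\textbf{Input:} a differentiable function $f$ and $x_0\in\RR^n$.\\
1: \textbf{for} $i=0,1,\cdots$, as long as $\nabla f(x_i)\neq0$, \textbf{do}\\
2: \quad choose $x_{i+1}$ minimizing $f$ on the line $x_i+\RR\nabla f(x_i)$;\\
3: \textbf{end for}
\end{tabbing}
\vspace{-10pt}
\end{algorithm}

Zhang \cite{Z} carried the analysis over to restricted strongly convex functions of the form $h(Ax)$, with $h$ smooth and strongly convex. We ask how much of it follows from the inequality that defines restricted strong convexity. Let $\cR_{\nu,L}(\RR^n)$ be the class of differentiable functions whose minimizer set $X_*$ is nonempty and convex and which satisfy
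\begin{align}
&\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|,\quad\forall x,y\in\RR^n;\label{Lip}\\
&\ip{\nabla f(x)}{x-x'}\geq\nu\|x-x'\|^2,\quad\forall x\in\RR^n,\label{RSI}
\end{align}
where $x'$ is the projection of $x$ onto $X_*$. Condition \eqref{RSI} is the restricted secant inequality \cite{ZY}; see \cite{KNS2} for its history. The convex members of the class are the restricted strongly convex ones. We write $\kappa=\nu/L$ and $f_*=\min f$. Our upper bounds apply to every run in which the line searches have solutions, whichever solutions are chosen.

The following bounds come from known arguments, which we recall in Section 2. For (a), see \cite{Pol,KNS} and \cite[Proposition 2]{AKZ}. For (b), see \cite[Proposition 3]{HADR}.

\begin{theorem}\label{known}
Let $f\in\cR_{\nu,L}(\RR^n)$.
\begin{enumerate}
\item[(a)] The Cauchy algorithm satisfies $f(x_{i+1})-f_*\leq(1-\kappa^2)(f(x_i)-f_*)$. If $f$ is convex, this also holds with the factor $1-\kappa/2$.
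\item[(b)] The gradient method with step-length $1/L$ satisfies $f(x_i)-f_*\leq\frac2\kappa(1-\kappa)^i(f(x_0)-f_*)$.
\end{enumerate}
\end{theorem}

The functions $h(Ax)$ of \cite{Z} belong to this class, with $\kappa$ the product of the reciprocal condition numbers of $h$ and $AA^T$, and the factor proved there is at most $(1-\kappa)^2$. Little room is left for these functions. The iterates stay in $x_0+\mathrm{range}(A^T)$, where $f$ is $\nu$-strongly convex, so \cite{KGT} gives the sharp factor $(\frac{1-\kappa}{1+\kappa})^2$. This elementary remark also answers the question on semidefinite quadratics raised in \cite{Z}.

Part (b) of Theorem \ref{known} suggests that the Cauchy algorithm should have a rate $1-c\kappa$ on the whole class, at least over many iterations. Our main result shows that it does not.

\begin{theorem}\label{main}
There are absolute constants $C_0,\kappa_0>0$ with the following property. Let $0<\nu\leq\kappa_0L$ and $n\geq3$. Then there exist $f\in\cR_{\nu,L}(\RR^n)$ and $x_0\notin X_*$ such that every line search of the Cauchy algorithm has a unique solution and
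\begin{equation}\label{lower}
f(x_{i+1})-f_*\geq(1-C_0\kappa^2)(f(x_i)-f_*),\quad i=0,1,\cdots.
\end{equation}
In addition, either one of the following can be arranged:
\begin{enumerate}
\item[(a)] $f$ is strictly convex on every search line;
\item[(b)] provided $n\geq52$, all sublevel sets of $f$ are convex and $f$ has a unique minimizer.
\end{enumerate}
\end{theorem}

Thus exact line search can be slower than the step-length $1/L$ by a factor of order $L/\nu$, on the same function and from the same point. In both cases $f$ is nonincreasing along each segment $[x_i,x_{i+1}]$, so the line search never jumps over a hill. The examples are nonconvex, as they must be by Theorem \ref{known}(a). Case (b) shows that convexity in that statement cannot be weakened to quasiconvexity. The restriction $n\geq3$ is necessary:

\begin{theorem}\label{plane}
For $f\in\cR_{\nu,L}(\RR^2)$, the Cauchy algorithm satisfies
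$$f(x_i)-f_*\leq\kappa^{-1}(1+\kappa)^{-i/2}(f(x_0)-f_*),\quad i=0,1,\cdots.$$
\end{theorem}

Linear convergence of exact line search on restricted strongly convex functions was proved by Sch\"opfer \cite{S}. The closest lower bound that we know is due to Guille-Escuret et al.\ \cite{GGIM}. They obtain the factor $1-\kappa^2$ for the squared distance to $X_*$, for all first-order methods, when the dimension exceeds the number of iterations. However, they replace \eqref{Lip} by the weaker condition $\|\nabla f(x)\|\leq L\|x-x'\|$, and Theorem \ref{known}(b) shows that their bound fails under \eqref{Lip}. The lower bound of \cite{YFL} for Polyak--\L ojasiewicz functions also applies to fixed step-lengths. Theorem \ref{main} separates the two step-length rules, in a fixed dimension and at all iterations.

Our constructions borrow several ideas. Circling orbits of exact line search methods appear in Powell \cite{Pow} and in Bolte and Pauwels \cite{BP}. The latter authors, following de Finetti and Fenchel, build functions from prescribed convex sublevel sets. In case (b) we place nearly critical points along a fractal curve, an idea that goes back to Whitney \cite{W}. The curve is a snowflake embedding of the kind constructed by Assouad \cite{A}.

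Together, the theorems give the order of the complexity in every dimension $n\geq2$.

\begin{corollary}\label{cor}
Let $0<\zeta\leq\kappa\leq\kappa_0$. The worst-case number of iterations that the Cauchy algorithm needs on $\cR_{\nu,L}(\RR^n)$ to reach $f(x_i)-f_*\leq\zeta(f(x_0)-f_*)$ is, up to absolute constant factors,
$$\kappa^{-1}\log(1/\zeta)\quad\text{if }n=2,\qquad\qquad\kappa^{-2}\log(1/\zeta)\quad\text{if }n\geq3.$$
\end{corollary}

We have not tried to optimize $C_0$, $\kappa_0$ or the number $52$. Our example in $\RR^3$ has a line of minimizers, and we leave open the smallest dimension in which case (b) is possible.

\section{Proof}
Write $d(x)=\|x-x'\|$. All points of the segment $[x',x]$ project to $x'$, so by \eqref{RSI} $f$ increases along it. From \eqref{Lip} and \eqref{RSI} we also get
\begin{equation}\label{basic}
\tfrac\nu2d(x)^2\leq f(x)-f_*\leq\tfrac L2d(x)^2,\qquad\|\nabla f(x)\|\geq\nu d(x).
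\end{equation}
The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute.

\begin{proof}[Proof of Theorem \ref{known}]
Let $g=\nabla f(x)$. Both methods decrease $f$ by at least $\|g\|^2/(2L)$. By \eqref{basic}, this is at least $\kappa^2(f(x)-f_*)$. For convex $f$, use instead $f(x)-f_*\leq\|g\|d(x)\leq\|g\|^2/\nu$. For (b), let $V=f-f_*+\frac L2d^2$, so that $V\leq Ld^2$ and $V\leq\frac2\kappa(f-f_*)$. Since $\frac L2d(x-g/L)^2\leq\frac L2d(x)^2-\nu d(x)^2+\|g\|^2/(2L)$, we have $V(x-g/L)\leq V(x)-\nu d(x)^2\leq(1-\kappa)V(x)$.
\end{proof}

In each case of Theorem \ref{main} we construct $f\in\cR_{c_1\eps,L_1}(\RR^n)$, with absolute constants $c_1,L_1$, such that $f_*=0$ and $f(x_{k+1})\geq(1-2\eps^2)f(x_k)>0$. Here $\eps=\sqrt{2\pi/N}$, where $N$ is any sufficiently large multiple of $4$. This suffices: for small $\kappa$, choose such an $\eps$ in $[L_1\kappa/c_1,2L_1\kappa/c_1]$ and multiply $f$ by $L/L_1$, which does not change the iterates. We take $\kappa_0\leq\frac12$ with $C_0\kappa_0^2\leq\frac12$.

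\begin{proof}[Proof of Theorem \ref{main}(a)]
We may assume $n=3$, since $f$ can ignore further variables. There are three steps.

\textbf{Step 1.} We choose the orbit, a slowly shrinking helix with right angles. Put
$$\rho=\sqrt{1-\eps^2},\qquad\omega=e^{2\pi\mathrm i/3},\qquad h=|\rho\omega-1|/\sqrt2\in[1,\sqrt2],\qquad m=\tfrac32(1+\rho).$$
Write the points of $\RR^3=\mathbb C\times\RR$ as $x=(w,ht)$. The map $T(w,ht)=(\rho\omega w,h(1+\rho t))$ is a similarity of ratio $\rho$. For $k\in\mathbb Z$, let
$$x_k=T^k(1,0)=(\rho^k\omega^k,ht_k),\qquad t_k=\frac{1-\rho^k}{1-\rho},\qquad t_\infty=\frac1{1-\rho}.$$
The steps are $p_k=x_{k+1}-x_k=\rho^k(\omega^k(\rho\omega-1),h)$, and $p_{k-1}\perp p_k$ by the choice of $h$. The line $\ell_k$ through $x_k$ and $x_{k+1}$ consists of the points $(W_k(t),ht)$, where $W_k(t)=\omega^k(\rho^k+(t-t_k)(\rho\omega-1))$. The quadratics $q_k=\frac12|W_k|^2$ satisfy
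$$q_k''=2h^2,\quad q_{k-1}(t_k)=q_k(t_k)=\tfrac12\rho^{2k},\quad q_{k-1}'(t_k)=\rho^k(\rho+\tfrac12),\quad q_k'(t_k)=-\rho^k(1+\tfrac\rho2).$$
Hence
\begin{equation}\label{qdiff}
q_{k-1}(t)-q_k(t)=m\rho^k(t-t_k).
\end{equation}
Let $s(t)=1-(1-\rho)t$, so that $s(t_j)=\rho^j$. For $t\in[t_j,t_{j+1}]$ and any $k$, summing \eqref{qdiff} gives $q_k(t)\geq q_j(t)$. The line through $1$ and $\rho\omega$ has distance at least $\frac13$ from $0$, so $|W_j|\geq\rho^j/3$. Therefore
\begin{equation}\label{away}
|W_k(t)|\geq s(t)/3\quad\text{for all }k\text{ and all }t<t_\infty.
\end{equation}

\textbf{Step 2.} We construct a function with the right line minimizers. Define
$$\Phi(t)=\rho^2+\eps^2(1-t)^{m/\eps}-\eps q_0(t),\quad0\leq t\leq1.$$
Then $\Phi(0)=1-\eps/2$, $\Phi'(0)=-\eps(\rho+\frac12)$, $\Phi(1)=\rho^2\Phi(0)$ and $\Phi'(1)=\rho\Phi'(0)$. So the rules $\Phi(1+\rho t)=\rho^2\Phi(t)$ and $\Phi=0$ on $[t_\infty,\infty)$ extend $\Phi$ to a nonnegative function on $\RR$ with Lipschitz derivative, and $-2h^2\eps<\Phi''\leq9$ almost everywhere.

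Fix a smooth nondecreasing $\phi$ that equals $0$ on $[0,\frac18]$ and $1$ on $[\frac14,\infty)$. Set
$$F(x)=\tfrac\eps2|w|^2+\phi\big(|w|/s(t)\big)\Phi(t),$$
where the second term is $0$ for $t\geq t_\infty$. Then $F\circ T=\rho^2F$. On the slab $t_k\leq t\leq t_{k+1}$, the second term, its gradient and its Hessian are $O(\rho^{2k})$, $O(\rho^k)$ and $O(1)$, as one sees by reducing to $k=0$. Thus $\nabla F$ is $C$-Lipschitz. Since $\phi$ is nondecreasing, $\ip{\nabla F(x)}{(w,0)}\geq\eps|w|^2$.

By \eqref{away}, the restriction of $F$ to $\ell_k$ is $\eps q_k+\Phi$, which is strictly convex. For $k=0$ it equals $\rho^2+\eps^2(1-t)^{m/\eps}$ on $[0,1]$, so its derivative vanishes at $t=1$. By the symmetry $T$, the minimizer of $F$ on $\ell_k$ is $x_{k+1}$, and $F(x_k)=\rho^{2k}$.

\textbf{Step 3.} We correct the gradients without changing $F$ on the lines. The vector $\nabla F(x_0)=(\eps,\Phi'(0)/h)$ is orthogonal to $p_{-1}$ and has negative inner product with $p_0$. Hence
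$$\nabla F(x_0)=-\beta p_0+\eps v,\qquad\beta>0,\quad v\perp p_{-1},p_0,\quad\|v\|\leq2.$$
Fix a smooth $\chi$ supported in $[-1,1]$ and equal to $1$ near $0$. For a small absolute constant $\theta$, let
$$B(x)=\ip v{x-x_0}\,\chi\Big(\frac{\|x-x_0\|}\theta\Big)\,\chi\Big(\frac{\ip v{x-x_0}}{\theta^2}\Big),\qquad f=F-\eps\sum_{k\in\mathbb Z}\rho^{2k}B\circ T^{-k}.$$
We have $\nabla B=O(1)v+O(\theta)$. Since $v$ is orthogonal to $\rho p_{-1}-p_0=(3,0)+O(\eps^2)$, on the support of $B$ we get
$$|\ip{\nabla B(x)}{(w,0)}|\leq C(\theta+\eps^2)\leq\tfrac12|w|^2,$$
once $\theta$ and $\eps$ are small. So $\ip{\nabla f(x)}{(w,0)}\geq\frac\eps2|w|^2$ everywhere. As $f$ vanishes on the axis $w=0$, this axis is $X_*$. The summands have disjoint supports and uniformly bounded Hessians, so $f\in\cR_{\eps/2,C}(\RR^3)$.

The function $B$ vanishes on $\ell_{-1}$ and $\ell_0$ by the choice of $v$. For any other $k$, \eqref{qdiff} gives $q_k(0)\geq\frac12+m\rho\geq2$. Then $|W_k(t)|\geq2-2\theta>1+\theta$ for $|t|\leq\theta$, so $\ell_k$ misses the support of $B$. Consequently $f=F$ on every $\ell_k$. Finally, $\nabla B(x_0)=v$ and the symmetry give $\nabla f(x_k)=-\beta p_k$. The Cauchy algorithm therefore generates $x_0,x_1,\cdots$, with $f(x_{k+1})=(1-\eps^2)f(x_k)$.
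\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We define $f$ through its sublevel sets. Up to scaling, each is a ball cut by $N$ convex constraints, with rounded corners. The $k$th constraint moves with speed of order $1/\eps$ as the level passes $f(x_k)$, which makes $\nabla f(x_k)$ small. There are six steps.

\textbf{Step 1.} We choose the orbit. Let $|t|_\circ=\mathrm{dist}(t,2\pi\mathbb Z)$. We need a $2\pi$-periodic curve $a(t)$ of unit vectors in $\RR^{13}$ such that
\begin{equation}\label{snow}
c|t-s|_\circ^{1/4}\leq\|a(t)-a(s)\|\leq C|t-s|_\circ^{1/4},\qquad\ip{a(t)}{a(s)}\geq0.
\end{equation}
Let the $p$th coordinate of $\Gamma(t)\in\mathbb C^6$ be the sum of $2^{-l/4}e^{\mathrm i2^lt}$ over all $l\geq0$ congruent to $p$ modulo $6$. Then $\|\Gamma\|<7$. For $h=|t-s|_\circ>0$,
$$\|\Gamma(t)-\Gamma(s)\|\leq\sum_{l\geq0}2^{-l/4}\min(2,2^lh)\leq Ch^{1/4}.$$
Now choose $l$ with $\pi/2<2^lh\leq\pi$. The $l$th term changes by at least $\sqrt2\cdot2^{-l/4}$ between $s$ and $t$. The other terms of the same coordinate change in total by at most
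$$\Big(\frac2{2^{3/2}-1}+\frac\pi{2^{9/2}-1}\Big)2^{-l/4}<\tfrac54\cdot2^{-l/4}.$$
So $\|\Gamma(t)-\Gamma(s)\|\geq ch^{1/4}$, and $a=(\Gamma/10,\sqrt{1-\|\Gamma\|^2/100})$ satisfies \eqref{snow}.

Take four mutually orthogonal copies of $\RR^{13}$ in $\RR^n$, called blocks and indexed modulo $4$. From now on, $j\equiv k$ means congruence modulo $4$. Put $\rho=e^{-\eps^2}$ and $t_k=-k\eps^2$, and let $a_k$ be the vector $a(t_k)$ placed in block $k$. Define
$$y_k=a_k+\rho a_{k+1},\qquad u_k=a_k-\rho^2a_{k+2},\qquad\Lambda_k=y_k+\RR u_{k-1}.$$
These objects have period $N$ in $k$. With $x_k=\rho^ky_k$, we have
$$x_{k+1}=x_k-\rho^ku_k,\qquad y_k/\rho\in\Lambda_{k+1},\qquad\ip{u_k}y=1\quad\text{for }y\in\Lambda_k.$$

\textbf{Step 2.} We define the constraints and collect estimates. We first choose a small absolute constant $\alpha$, then a small absolute constant $\eta\leq\alpha^3$, and then take $\eps\leq\eta$ small. The constants $c,C,O(\cdot)$ do not depend on these choices. For $y\in\RR^n$ and $t\in\RR$, set
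$$D_k=\mathrm{dist}(y,\Lambda_k)^2,\qquad r_k=\Big((\eps+D_k)^4+\sin^2\frac{t-t_k}2\Big)^{1/4},\qquad A_k=\frac{\sin(t-t_k)}{r_k},$$
$$b_k=\ip{u_k}y-1+\eps^2\|y-y_k\|^2+\alpha D_k-\alpha^2A_k+\eta r_k,$$
$$G=G_*+\sum_{k=1}^NG_k,\qquad G_*=(\|y\|^2-3)_+^3,\qquad G_k=\frac{\eps^2(b_k)_+^3}{\eta^3r_k^5}.$$
The function $G(y,t)$ is $C^2$. Put $r_*=1$, and call $j\in\{*,1,\cdots,N\}$ \emph{active} if $G_j>0$.

For the rest of this step let $\|y\|\leq2$, and write $\tau=t-t_k$. We have $\eps+D_k\leq r_k\leq14$, $|\sin\frac\tau2|\leq r_k^2$ and $|A_k|\leq2r_k$. Hence
\begin{equation}\label{E}
b_k=\ip{u_k}y-1+O(\alpha r_k),\qquad\text{and so}\quad\ip{u_k}y\geq\tfrac34\ \text{ if $k$ is active.}
\end{equation}
Regard $r_k$ and $A_k$ as functions of $E=\eps+D_k$ and $t$. For $p+q\leq2$, the derivatives $\partial_E^p\partial_t^q$ of $r_k^4$ and of $\sin\tau$ are $O(r_k^{4-p-2q})$ and $O(r_k^{2-p-2q})$, respectively. Therefore
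\begin{equation}\label{D1}
|\partial_E^p\partial_t^qr_k|+|\partial_E^p\partial_t^qA_k|\leq Cr_k^{1-p-2q},\quad p+q\leq2.
\end{equation}
Using $|\sin\tau|\leq2r_k^2$ and $\cos\tau\geq1-2r_k$, we get more precisely
\begin{equation}\label{D2}
|\partial_tr_k|=\frac{|\sin\tau|}{8r_k^3}\leq\frac1{4r_k},\qquad\partial_tA_k=\frac{\cos\tau}{r_k}-\frac{\sin^2\tau}{8r_k^5}\geq\frac1{2r_k}-2.
\end{equation}
Let primes denote derivatives in $y$ along a fixed vector, and let $\xi$ be the component of that vector orthogonal to $u_{k-1}$. Then $|D_k'|\leq2\sqrt{r_k}\|\xi\|$ and $D_k''=2\|\xi\|^2$, so \eqref{D1} gives
\begin{equation}\label{D3}
|r_k'|+|A_k'|\leq C\sqrt{r_k}\|\xi\|,\qquad|r_k''|+|A_k''|\leq C\|\xi\|^2,\qquad b_k''\geq\alpha\|\xi\|^2.
\end{equation}

Next let $j\equiv k$ and $\Delta=|t_j-t_k|_\circ^{1/4}$. We claim that
\begin{equation}\label{comp}
|r_j-r_k|\leq C(\Delta\sqrt{r_k}+\Delta^2),\qquad b_j-b_k=-\tfrac12\|a_j-a_k\|^2+O(\Delta\sqrt{r_k}+\alpha\Delta^2).
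\end{equation}
By \eqref{snow}, the vectors $y_j-y_k$, $u_j-u_k$ and $u_{j-1}-u_{k-1}$ are $O(\Delta)$. The projection of $y$ onto $\Lambda_k$ is $\bar y=y_k+\lambda u_{k-1}$ with $|\lambda|\leq4$, and likewise for $\Lambda_j$. Hence $|\sqrt{D_j}-\sqrt{D_k}|\leq C\Delta$. By \eqref{D1}, $r_k$ and $A_k$ are $C$-Lipschitz in $E$. Their $t$-derivatives are $O(|\sin\frac\tau2|^{-1/2})$, so they are uniformly $\frac12$-H\"older in $t$. Thus $D_j-D_k$, $r_j-r_k$ and $A_j-A_k$ are all $O(\Delta\sqrt{r_k}+\Delta^2)$. The components of $\bar y$ in blocks $k$ and $k+2$ are $a_k$ and $0$, so
$$\ip{u_j-u_k}y=\ip{a_j-a_k}{a_k}+\ip{u_j-u_k}{y-\bar y}=-\tfrac12\|a_j-a_k\|^2+O(\Delta\sqrt{r_k}).$$
The remaining term of $b_j-b_k$ is $O(\eps^2\Delta)$, and \eqref{comp} follows.

\textbf{Step 3.} We show that $\{y:G(y,t)\leq1\}$ is convex for each $t$. First, it is contained in
$$K_t=\{y:\|y\|\leq2\text{ and }b_k\leq\alpha^3r_k\text{ for all }k\}.$$
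Indeed, $G_*>1$ if $\|y\|>2$. Suppose that $\|y\|\leq2$ and $b_k>\alpha^3r_k$. By \eqref{snow} and \eqref{comp}, there is $c_\alpha\in(0,\frac1{200})$, depending only on $\alpha$, such that $b_j\geq\alpha^3r_k/2$ and $r_j\leq2r_k$ whenever $j\equiv k$ and $|t_j-t_k|_\circ\leq c_\alpha r_k^2$. Counting $k$ itself, there are at least $c_\alpha r_k^2/(4\eps^2)$ such indices modulo $N$. Hence $G\geq c_\alpha\alpha^9/(2^{10}\eta^3)$. We fix $\eta$ so that this exceeds $1$.

The set $K_t$ is convex, because $(b_k-\alpha^3r_k)''\geq0$ on the ball by \eqref{D3}. At a point of $K_t$ where $k$ is active,
$$\frac{G_k''}{G_k}=\frac{3b_k''}{b_k}-\frac{5r_k''}{r_k}+6\Big(\frac{b_k'}{b_k}-\frac{5r_k'}{2r_k}\Big)^2-\frac{15}2\Big(\frac{r_k'}{r_k}\Big)^2\geq\Big(\frac{3\alpha}{b_k}-\frac C{r_k}\Big)\|\xi\|^2\geq0.$$
Where $k$ is inactive, $G_k''=0$. So $G(\cdot,t)$ is convex on $K_t$, which proves the assertion.

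\textbf{Step 4.} Suppose $G(y,t)=1$, and let $r\geq\eps$ be the smallest $r_j$ among the active indices. We show that
\begin{equation}\label{active}
\text{at most $Cr^2/\eps^2$ indices are active, and each has $r_j\leq Cr$.}
\end{equation}
This is immediate if $r$ exceeds a small absolute constant. Otherwise $r=r_k$ for some $k\neq*$. Let $y_k+\lambda u_{k-1}$ be the projection of $y$ onto $\Lambda_k$. Put $I=\{k-1,k,k+1\}$ and $(\lambda_{k-1},\lambda_k,\lambda_{k+1})=(1-\lambda,0,\lambda)$. Then
\begin{equation}\label{near}
y=\sum_{i\in I}(1-\lambda_i)a_i+O(\sqrt r),\qquad r_i\leq C(\lambda_i^2+r)\quad(i\in I).
\end{equation}
The first estimate holds because $\eps+D_k\leq r$. The second follows from it, from $y_{k-1}\in\Lambda_{k-1}$ and $y_k/\rho\in\Lambda_{k+1}$, and from $|\sin\frac{t-t_i}2|\leq2r^2$.

Since $a_{k+3}=a_{k-1}+O(\sqrt\eps)$, \eqref{near} gives $\ip{u_i}y=1-2\lambda_i+O(\sqrt r)$ for $i\in I$. As $y\in K_t$, \eqref{E} then yields $-2\lambda_i\leq C\alpha\lambda_i^2+C\sqrt r$. Because $|\lambda_i|\leq5$ and $\alpha$ is small, $\lambda_i\geq-C\sqrt r$. We may therefore replace $\lambda$ by the nearest point of $[0,1]$ and keep \eqref{near}.

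Now $\|y\|^2\leq2+C\sqrt r$, so $*$ is inactive. All inner products among the vectors $a_j$ are nonnegative, so
$$\ip{u_j}y\leq C\sqrt r\quad(j\equiv k+2),\qquad\ip{u_j}y\leq1-\lambda_i+C\sqrt r\quad(j\equiv i\in I).$$
Let $j$ be active. By \eqref{E}, $j\equiv i$ for some $i\in I$. With $\Delta=|t_j-t_i|_\circ^{1/4}$, \eqref{snow} and \eqref{comp} give
$$0<b_j\leq\alpha^3r_i-c\Delta^2+C\Delta\sqrt{r_i}.$$
Hence $\Delta^2\leq Cr_i$, and then $r_j\leq Cr_i$ by \eqref{comp}. Inserting this in \eqref{E}, we obtain
$$0<b_j\leq-\lambda_i+C\sqrt r+C\alpha\lambda_i^2.$$
So $\lambda_i\leq C\sqrt r$ and $r_i\leq Cr$. We conclude that $r_j\leq Cr$ and $|t_j-t_i|_\circ\leq Cr^2$, which proves \eqref{active}.

\textbf{Step 5.} We define $f$ and verify \eqref{Lip} and \eqref{RSI}. Let $H(x,t)=G(y,t)$ with $y=e^{-t}x$, and consider a point where $H=1$. For an active $k\neq*$,
$$dG_k=\frac{3G_k}{b_k}(db_k-\theta_k\,dr_k),\qquad\theta_k=\frac{5b_k}{3r_k}\in(0,2\alpha^3].$$
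By \eqref{E}, \eqref{D2} and \eqref{D3},
$$\ip y{\nabla b_k-\theta_k\nabla r_k}=\ip{u_k}y+O(\alpha)\geq\frac12,\qquad\partial_tb_k-\theta_k\partial_tr_k\leq\frac12-\frac{\alpha^2}{4r_k}.$$
Since $b_k\leq\alpha^3r_k$, it follows that $\ip y{\nabla G_k}\geq G_k/r_k$ and $\ip y{\nabla G_k}-\partial_tG_k\geq G_k/r_k^2$. Both inequalities also hold for the index $*$. Summing and using \eqref{active}, we get
\begin{equation}\label{Hlow}
\ip x{\nabla_xH}\geq c/r,\qquad-\partial_tH\geq c/r^2.
\end{equation}
Let $\lesssim$ hide constants that depend only on the fixed numbers $\alpha$ and $\eta$. For active $k\neq*$ and $p+q\leq2$, the derivatives $\nabla_y^p\partial_t^q$ of $b_k$ and $r_k$ are $O(r_k^{1-p-2q})$, by \eqref{D1} and $0<b_k\leq r_k\leq14$. So those of $G_k$ are $\lesssim\eps^2r_k^{-2-p-2q}$. Those of $G_*$ are bounded. By \eqref{active} and the chain rule,
\begin{equation}\label{Hup}
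\|\nabla_x^p\partial_t^qH\|\lesssim e^{-pt}r^{-p-2q},\quad p+q\leq2.
\end{equation}

Fix $x\neq0$. We have $H>1$ when $\|y\|>2$, and $H=0$ when $\|y\|\leq\frac12$ by \eqref{E}. Also $\partial_tH<0$ whenever $H=1$. Hence $H(x,t)=1$ has exactly one solution $t(x)$, and it is a $C^2$ function of $x$. Define
$$f(x)=e^{2t(x)},\qquad f(0)=0.$$
Then $\frac14\|x\|^2\leq f(x)\leq4\|x\|^2$, so $X_*=\{0\}$. The sublevel sets $\{f\leq e^{2t}\}=e^t\{y:G(y,t)\leq1\}$ are convex by Step 3.

By \eqref{Hlow} and \eqref{Hup}, the gradient $\nabla t=-\nabla_xH/\partial_tH$ satisfies $\|\nabla t\|\lesssim e^{-t}r$ and $\ip x{\nabla t}\gtrsim r\geq\eps$. Differentiating once more,
$$\|\nabla^2t\|\leq\frac{\|\nabla_x^2H\|+2\|\nabla_x\partial_tH\|\,\|\nabla t\|+|\partial_t^2H|\,\|\nabla t\|^2}{|\partial_tH|}\lesssim e^{-2t}.$$
Thus $\|\nabla f(x)\|\lesssim\|x\|$, $\|\nabla^2f(x)\|\lesssim1$ and $\ip{\nabla f(x)}x\gtrsim\eps\|x\|^2$ for $x\neq0$. So $f\in\cR_{c_1\eps,L_1}(\RR^n)$ with absolute constants $c_1,L_1$.

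\textbf{Step 6.} We check that the Cauchy algorithm generates $(x_k)$. At the point $(y_k,t_k)$ we have $r_k=\eps$ and $b_k=\eta\eps$, so $G_k=1$. The index $*$ is inactive there, and so is every other index $j$:
\begin{itemize}
\item If $j\equiv k+2$ or $j\equiv k+3$, then $\ip{u_j}{y_k}\leq0$, and \eqref{E} applies.
\item If $j=k+1$, then $y_k/\rho\in\Lambda_j$ gives $D_j=O(\eps^4)$. So $r_j\leq2\eps$ and $A_j=\sin(\eps^2)/r_j\geq\eps/4$. Since $\ip{u_j}{y_k}=\rho$, we get $b_j\leq C\eps^2-\alpha^2\eps/4+2\eta\eps<0$.
\item Otherwise $j\equiv i\in\{k,k+1\}$, and $\Delta=|t_j-t_i|_\circ^{1/4}$ satisfies $\Delta^2\geq2\eps\geq r_i$. Then $r_j\leq C\Delta^2$ by \eqref{comp}, while $\ip{u_j}{y_k}\leq\ip{a_j}{a_i}\leq1-c\Delta^2$. So $b_j<0$ by \eqref{E}.
\end{itemize}
Hence $t(x_k)=t_k$ and $f(x_k)=\rho^{2k}$. The gradients of $D_k$ and $\|y-y_k\|^2$ vanish at $y_k$, so $\nabla f(x_k)$ is a positive multiple of $u_k$.

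The search line from $x_k$ is therefore $e^{t_{k+1}}\Lambda_{k+1}$. For $y\in\Lambda_{k+1}$ and $t=t_{k+1}$, we have $r_{k+1}=\eps$ and $b_{k+1}=\eta\eps+\eps^2\|y-y_{k+1}\|^2$. So $G(y,t_{k+1})>1$ unless $y=y_{k+1}$. This says that $x_{k+1}$ is the unique minimizer of $f$ on the line. Finally, $f(x_{k+1})/f(x_k)=e^{-2\eps^2}\geq1-2\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}]
We may assume $f_*=0$, $i\geq1$ and $f(x_i)>0$. For $k\leq i$, let $g_k=\nabla f(x_k)$, $u_k=g_k/\|g_k\|$ and $S_k=\{f<f(x_k)\}$. Consecutive gradients are orthogonal, so in the plane $u_k$ takes at most four values. Each $S_k$ is connected, since it contains the convex set $X_*$ and, with any point $x$, the segment $[x',x]$.

Let $k<i$ and $u=u_{k+1}$. The search line through $x_k$ and $x_{k+1}$ has normal $u$ and misses $S_{k+1}$, so $S_{k+1}$ lies on one side of it. As $x_{k+1}-su\in S_{k+1}$ for small $s>0$,
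\begin{equation}\label{supp}
\sup_{x\in S_{k+1}}\ip ux=\ip u{x_k}.
\end{equation}
In particular, $\ip u\cdot$ is bounded above on $X_*$. The numbers
$$w_j(u)=\sup_{x\in S_j}\ip ux-\sup_{x\in X_*}\ip ux,\quad0\leq j\leq i,$$
are nonincreasing in $j$, and \eqref{basic} gives $\sqrt{2f(x_j)/L}\leq w_j(u)\leq\sqrt{2f(x_j)/\nu}$. By \eqref{supp}, $w_{k+1}(u)\leq d(x_k)$.

By \eqref{Lip}, $S_k$ contains the open ball of radius $\|g_k\|/L\geq\kappa d(x_k)$ about $x_k-g_k/L$, which is a point of the search line. Therefore
$$w_k(u)\geq w_{k+1}(u)+\kappa d(x_k)\geq(1+\kappa)w_{k+1}(u).$$
Some vector $u$ occurs at least $i/4$ times among $u_1,\cdots,u_i$. For this vector,
$$\sqrt{2f(x_i)/L}\leq w_i(u)\leq(1+\kappa)^{-i/4}w_0(u)\leq(1+\kappa)^{-i/4}\sqrt{2f(x_0)/\nu}.$$
Squaring gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $n\geq3$, combine Theorem \ref{known}(a) with \eqref{lower}. For $n=2$, the upper bound follows from Theorem \ref{plane} and $\zeta\leq\kappa$. For the lower bound, take the quadratic with Hessian $\mathrm{diag}(\nu,L)$ and minimizer $0$, and start at $(1/\nu,1/L)$. Every iteration then multiplies $f-f_*$ by exactly $(\frac{1-\kappa}{1+\kappa})^2$; see \cite[Example 1.3]{KGT}.
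\end{proof}

\end{document}
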